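# A Comparison Principle and a Johnson–Lindenstrauss Theorem for the Wasserstein Distance between Mixtures of Radially Contoured Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed Wasserstein distance for mixtures of radially contoured distributions was recently introduced. It is an explicit function of the distances between the centers of the components. In this paper, we determine how the true distance $W_2$ depends on the centers. For nonincreasing generators, which may all be different, we prove that $W_2$ does not decrease along any motion that lengthens the distances between the two mixtures and shortens the distances inside each of them. For spherical Gaussian mixtures with a common variance, no motion is needed. We then prove a Johnson–Lindenstrauss theorem. For arbitrary radial mixtures with $K$ centers and average coordinate variance $\sigma^2$, a random projection of the centers to $O_\varepsilon(\log K)$ dimensions changes $W_2^2$ by at most $\varepsilon(W_2^2+\sigma^2\log K)$. In the Gaussian case the dimension is $O(\varepsilon^{-2}\log K)$, which is optimal. The term $\sigma^2\log K$ is necessary.

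## 1. Introduction

Optimal transport is a standard tool for comparing probability distributions in imaging and data science [27]. Its main difficulty is the dimension. Discretizing a density on $\mathbb R^d$ takes a number of points exponential in $d$, and formulas are available only for special families. These include Gaussian and radially contoured distributions [8]; see [2] for recent progress on pairs of elliptical distributions.

For mixtures, the usual remedy is to relax the problem. Chen, Georgiou and Tannenbaum [9] and Delon and Desolneux [13] transport Gaussian components as whole objects, which leads to a small linear program. Other families are treated in [14, 24]. Chen, Wang and Zhang [7] define such a distance, $RW_2$, for radial mixtures with different generators. They bound its error by a constant times $\sigma\sqrt d$, where $\sigma^2$ is the average variance of a component in one coordinate.

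Radial mixtures have a feature that general mixtures lack. Once the weights and generators are fixed, the true distance $W_2$ is a function of the pairwise distances of the centers. The relaxation replaces this function by one that ignores the distances inside each mixture. It is natural to ask how the true function behaves, and whether it is determined by approximate distances. If it is, the ambient dimension does not matter, because $K$ points embed almost isometrically in $O(\log K)$ dimensions [21].

Random projections are known to keep separated Gaussian components apart [11] and to preserve transport costs between finitely supported measures [20]. These results do not answer the question, since the components may overlap and a discretization has exponentially many points. Symmetry alone reduces the problem only to dimension $K$. To our knowledge, no reduction to logarithmic dimension was known even for Gaussian components with a common variance, where $W_2$ is the Gaussian-smoothed distance [18] between two point clouds.

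In this paper, we prove that along every motion of the centers $m_i$,

$$
\frac{d}{dt}W_2^2=\sum_{\text{pairs in different mixtures}}w_{ij}\frac{d}{dt}|m_i-m_j|^2-\sum_{\text{pairs in the same mixture}}w_{ij}\frac{d}{dt}|m_i-m_j|^2 .
$$

All $w_{ij}$ are nonnegative, and those in the first sum form a coupling of the mixture weights. The formula holds in every dimension, for any number of components with nonincreasing generators. Its first sum has the form of the derivative of $RW_2^2$. Its second sum is what the relaxation omits, and it has a sign.

The formula gives a comparison principle (Theorem 3.7 and Corollary 3.10). This principle contains the Sudakov–Fernique inequality [17] and is a transport counterpart of Csikós's theorems on the Kneser–Poulsen problem [10]. Our main application is the dimension reduction stated in the abstract (Theorem 5.3). It needs no separation of the components, no bound on the diameter of the centers, and no assumption on the generators beyond second moments. A single projection works for all weights and all generators.

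Section 2 collects the known results that we use. Section 3 proves the formula and the comparison principle. Section 4 gives two examples, one of which is a lower bound. Section 5 proves the dimension reduction, and Section 6 lists what remains open.

## 2. Review of related results

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\mathrm{KL}$ denotes relative entropy.

### 2.1. Wasserstein distance and entropic regularization

For $\alpha,\beta\in\mathcal P_2(\mathbb R^d)$, let $\Pi(\alpha,\beta)$ be the set of their couplings, and let

$$
W_2(\alpha,\beta)^2=\min_{\gamma\in\Pi(\alpha,\beta)}\int|x-y|^2\,d\gamma .
$$

The function $W_2^2$ is jointly convex in $(\alpha,\beta)$.

Let $c\in L^1(\alpha\otimes\beta)$ be continuous and bounded below on the product of the supports, and let $\eta>0$. The problem

$$
\min_{\gamma\in\Pi(\alpha,\beta)}\int c\,d\gamma+\eta\,\mathrm{KL}(\gamma\,|\,\alpha\otimes\beta)\tag{2.1}
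$$

has a unique solution. Its density with respect to $\alpha\otimes\beta$ has the form $e^{\varphi(x)+\psi(y)-c(x,y)/\eta}$, and $\varphi,\psi$ are bounded when the supports are compact [25, Section 4].

We also use the block approximation of [4]. Given a coupling and partitions of the two spaces into $N$ cells, resample the two points independently inside their cells. The result is a coupling with $\mathrm{KL}(\,\cdot\,|\,\alpha\otimes\beta)\le\log N$. In particular, for $c=|x-y|^2/2$, the solution of (2.1) satisfies $\int|x-y|^2d\gamma\to W_2(\alpha,\beta)^2$ as $\eta\to0$.

### 2.2. Results for radial mixtures

A random vector is *radial* if its law is invariant under $O(d)$ and has a finite second moment. It is *unimodal* if it has the law of $rU$, where $U$ is uniform on the unit ball and $r\ge0$ is independent of $U$. This covers Dirac masses and all nonincreasing generators, including the Gaussian, inverse multi-quadratic and compactly supported generators used in [7].

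Let $I_0,I_1$ be disjoint finite sets and put $K=|I_0|+|I_1|$. We consider

$$
\mu_j=\sum_{i\in I_j}\pi_i\,\mathrm{Law}(m_i+Z_i),\qquad j=0,1,
$$

where $\pi_i>0$, $\sum_{i\in I_j}\pi_i=1$, and each $Z_i$ is radial. We fix this representation, so identifiability plays no role. Put

$$
D_{ij}=|m_i-m_j|^2,\qquad \sigma^2=\max_{j=0,1}\frac1d\sum_{i\in I_j}\pi_i\,\mathbb E|Z_i|^2,
$$

and let $\Pi(\pi)$ be the set of couplings of $(\pi_k)_{k\in I_0}$ and $(\pi_l)_{l\in I_1}$. By *the Gaussian case* we mean that all $Z_i$ have the same law $N(0,\sigma^2I_d)$ with $\sigma>0$.

The relaxed distance of [7] is

$$
RW_2(\mu_0,\mu_1)^2=\min_{w\in\Pi(\pi)}\sum_{k\in I_0,\,l\in I_1}w_{kl}\left(D_{kl}+W_2(\mathrm{Law}\,Z_k,\mathrm{Law}\,Z_l)^2\right).
$$

In this notation, the estimate given there implies $W_2\le RW_2\le W_2+2\sigma\sqrt{2d}$.

### 2.3. Transport inequalities and random projections

For a smooth positive probability density $p$ with a finite second moment, the inequalities of Talagrand [28] and Gross [19] give

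$$
W_2\big(p,N(0,\eta I_d)\big)^2\le2\eta\,\mathrm{KL}\big(p\,|\,N(0,\eta I_d)\big)\le\int|\eta\nabla\log p(z)+z|^2p(z)\,dz.\tag{2.2}
$$

The first bound holds for the cost of the Knothe–Rosenblatt map, which depends measurably on $p$.

The uniform law $\upsilon$ on the unit ball of $\mathbb R^d$ satisfies

$$
W_2(\alpha,\upsilon)^2\le\frac2d\,\mathrm{KL}(\alpha\,|\,\upsilon)\quad\text{for all }\alpha.\tag{2.3}
$$

Indeed, the uniform law on $\mathbb S^{d+1}$ satisfies this inequality [26], and $\upsilon$ is its image under a coordinate projection.

Finally, we recall the Johnson–Lindenstrauss lemma [21, 12]. Let $P_E$ be the orthogonal projection onto a uniformly random $n$-dimensional subspace $E\subset\mathbb R^d$. If $0<\delta<1$ and $n\ge C\delta^{-2}\log K$, then with probability at least $1-1/K$ the map $\sqrt{d/n}\,P_E$ preserves the squared distances of $K$ given points up to factors $1\pm\delta$. For $\delta>\min(K,d)^{-0.4999}$, there are point sets for which every embedding with this property needs dimension $\Omega(\delta^{-2}\log K)$ [23].

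## 3. The Wasserstein distance as a function of the centers

### 3.1. The definition of forces and stresses

Fix the weights and the laws of the $Z_i$. For a configuration $m=(m_i)$, write

$$
F(m)=W_2(\mu_0,\mu_1)^2 .
$$

The function $\sqrt F$ is Lipschitz, and it is unchanged when one isometry is applied to all the centers. We call $\{i,j\}$ a *cross pair* if one index is in $I_0$ and the other is in $I_1$, and an *inner pair* otherwise. Set $e_{ij}=1$ for cross pairs and $e_{ij}=-1$ for inner pairs.

**Definition 3.1.** A *labeled coupling* is a random element $(\mathbf k,X,\mathbf l,Y)$ with the following marginals. For $i\in I_0$, we have $\mathbb P(\mathbf k=i)=\pi_i$, and given $\mathbf k=i$ the vector $X$ has the law of $m_i+Z_i$. The same holds for $(\mathbf l,Y)$ with $I_1$. The coupling is *optimal* if $\mathbb E|X-Y|^2=F(m)$. Its *forces* are

$$
b_k=\mathbb E\big[(X-Y)1_{\mathbf k=k}\big]\quad(k\in I_0),\qquad b_l=\mathbb E\big[(Y-X)1_{\mathbf l=l}\big]\quad(l\in I_1).
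$$

A *stress* is a symmetric $K\times K$ matrix $w$ with nonnegative entries whose $I_0\times I_1$ block belongs to $\Pi(\pi)$. It *resolves* the coupling if

$$
b_i=\sum_je_{ij}w_{ij}(m_i-m_j)\quad\text{for all }i.\tag{3.1}
$$

**Lemma 3.2.** Fix the centers and weights, and take a sequence of component laws converging in $W_2$ to the given ones. Suppose they have labeled couplings, each resolved by a stress, with $\limsup\mathbb E|X-Y|^2\le F(m)$. Then the given mixtures have an optimal labeled coupling resolved by a stress. If the stresses are bounded, this stress can be chosen among their limit points.

*Proof.* The marginals converge in $W_2$, so a subsequence of the couplings converges weakly and with second moments. The limit is an optimal labeled coupling, and the forces converge to its forces. The set of vectors $(b_i)$ of the form (3.1) is a linear image of a polyhedron, so it is closed. If the stresses are bounded, pass to a further subsequence in (3.1). ∎

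### 3.2. An optimal coupling is resolved by a stress

**Theorem 3.3.** If all $Z_i$ are unimodal, then every configuration has an optimal labeled coupling that is resolved by a stress.

The idea is to differentiate the entropic optimality equations along rotations into a direction orthogonal to all the centers. Such a direction need not exist. We therefore add $2a$ fictitious dimensions and let $a$ tend to zero. The variable $s$ below stands for half the squared norm of the added coordinates.

*Proof.* Unimodal laws can be approximated in $W_2$ by densities $\rho(|z|^2/2)$ with $\rho=\chi^2$, where $\chi\ge0$ is smooth, nonincreasing and compactly supported on $[0,\infty)$. To see this, truncate $r$ away from $0$ and $\infty$, mollify the square root of the resulting profile, and normalize. By Lemma 3.2, we may assume that each $Z_i$ has such a density, with profile $\rho_i$. Then $(\rho_i')^2$ is bounded by a multiple of $\rho_i$.

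**Step 1. The heat operator in dimension $d+2a$.** Fix $\eta>0$. For $a>0$, equip $\mathcal X=\mathbb R^d\times[0,\infty)$ with the measure $d\lambda_a=s^{a-1}dx\,ds$. Let $H_a$ be the integral operator with respect to $\lambda_a$ whose kernel is

$$
h_a(x,s;y,s')=\eta^{-a}\exp\left(-\frac{|x-y|^2/2+s+s'}{\eta}\right)\sum_{j\ge0}\frac{(ss'/\eta^2)^j}{j!\,\Gamma(j+a)} .
$$

This kernel is smooth, symmetric and positive. Write $\nabla$ for the gradient in $x$, and put $\Omega=x\,\partial_s-\nabla$. We claim that, for smooth $V$ with compact support in $\mathcal X$,

$$
\eta\,\partial_sH_aV=H_{a+1}V-H_aV,\qquad \partial_sH_aV=H_{a+1}\partial_sV,\qquad \Omega H_aV=H_{a+1}\Omega V.\tag{3.2}
$$

In the variable $s$, the operator $H_a$ acts by $V\mapsto\sum_jp_j(s)\int V\gamma_{j+a}\,ds'$, where

$$
p_j(s)=\frac{e^{-s/\eta}(s/\eta)^j}{j!},\qquad \gamma_c(s)=\frac{s^{c-1}e^{-s/\eta}}{\eta^c\,\Gamma(c)} .
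$$

The first identity follows from $\eta p_j'=p_{j-1}-p_j$, with $p_{-1}=0$. Next, $\eta\gamma_{c+1}'=\gamma_c-\gamma_{c+1}$ and $\gamma_{c+1}(0)=0$. An integration by parts gives $\eta H_{a+1}\partial_sV=H_{a+1}V-H_aV$, which proves the second identity.

In the variable $x$, the operator is a Gaussian convolution. It commutes with $\nabla$ and satisfies $H_a(xV)=xH_aV+\eta\nabla H_aV$. Hence

$$
H_{a+1}\Omega V=x\,\partial_sH_aV+\nabla\big(\eta\,\partial_sH_aV-H_{a+1}V\big)=\Omega H_aV .
$$

**Step 2. The entropic problem on $\mathcal X$.** Define

$$
f_i(x,s)=c_i\,\rho_i\big(|x-m_i|^2/2+s\big),\qquad f=\sum_{k\in I_0}f_k,\qquad g=\sum_{l\in I_1}f_l,
$$

where $c_i>0$ is chosen so that $\int f_i\,d\lambda_a=\pi_i$. Then

$$
\nabla f_i=(x-m_i)\,\partial_sf_i,\qquad\Omega f_i=m_i\,\partial_sf_i.\tag{3.3}
$$

Solve (2.1) for the marginals $f\lambda_a$ and $g\lambda_a$ with the cost $-\eta\log h_a$. The potentials satisfy

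$$
e^{-\varphi}=H_a(ge^\psi),\qquad e^{-\psi}=H_a(fe^\varphi),\tag{3.4}
$$

and these equations extend them to smooth functions on $\mathcal X$.

Draw a pair of points $(X,s)$, $(Y,s')$ from the solution. Given these points, draw labels $\mathbf k,\mathbf l$ independently with probabilities $f_k/f$ and $f_l/g$. This is a labeled coupling of the mixtures whose components are the $x$-marginals of $f_i\lambda_a/\pi_i$. By (3.4), $\eta\nabla\varphi(X,s)=\mathbb E[X-Y\mid X,s]$, so

$$
b_k=\eta\int f_k\nabla\varphi\,d\lambda_a.\tag{3.5}
$$

**Step 3. A positive inverse.** Let $\mathcal H_0=L^2(f\lambda_{a+1})$ and $\mathcal H_1=L^2(g\lambda_{a+1})$. Define $P:\mathcal H_1\to\mathcal H_0$ by

$$
Pv=e^\varphi H_{a+1}(ge^\psi v).
$$

Its adjoint is $P^*v=e^\psi H_{a+1}(fe^\varphi v)$. Both operators are compact and have strictly positive kernels.

Put $u_k=-\partial_sf_k/f$ for $k\in I_0$ and $u_l=-\partial_sf_l/g$ for $l\in I_1$, with $0/0=0$. By the choice of the profiles, $u_k\in\mathcal H_0$ and $u_l\in\mathcal H_1$. These functions are nonzero, and they are nonnegative by unimodality.

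Apply $\partial_s$ and $\Omega$ to (3.4). By (3.2) and (3.3),

$$
\partial_s\varphi+P\partial_s\psi=\sum_{l\in I_1}Pu_l,\qquad \partial_s\psi+P^*\partial_s\varphi=\sum_{j\in I_0}P^*u_j,\tag{3.6}
$$

$$
\Omega\varphi+P\Omega\psi=\sum_{l\in I_1}m_lPu_l,\qquad \Omega\psi+P^*\Omega\varphi=\sum_{j\in I_0}m_jP^*u_j.\tag{3.7}
$$

The first identity of (3.2) also gives $\eta\partial_s\varphi=1-P1$ and $\eta\partial_s\psi=1-P^*1$. Substituting in (3.6), we obtain

$$
(I-PP^*)1=\eta\sum_{l\in I_1}Pu_l>0.\tag{3.8}
$$

The compact self-adjoint operator $PP^*$ has a positive kernel, so its largest eigenvalue $\|P\|^2$ has a nonnegative eigenfunction. Pairing (3.8) with this eigenfunction shows that $\|P\|<1$. Therefore

$$
R=(I-PP^*)^{-1}=\sum_{n\ge0}(PP^*)^n
$$

is bounded and preserves nonnegativity.

Fix $k\in I_0$ and put $\Omega_k=\Omega-m_k\partial_s$. Eliminating $\psi$ from (3.6) and (3.7) gives

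$$
\Omega_k\varphi=\sum_{l\in I_1}(m_l-m_k)\,RPu_l-\sum_{j\in I_0}(m_j-m_k)\,RPP^*u_j.\tag{3.9}
$$

**Step 4. The stress.** In (3.5), integrate by parts in $s$ and then in $x$. Using (3.3), we get

$$
\begin{aligned}
b_k&=-\frac\eta a\int\partial_s(f_k\nabla\varphi)\,d\lambda_{a+1}
=-\frac\eta a\int\big(\partial_sf_k\,\nabla\varphi-\nabla f_k\,\partial_s\varphi\big)\,d\lambda_{a+1}\\
&=\frac\eta a\int\partial_sf_k\;\Omega_k\varphi\,d\lambda_{a+1}
=-\frac\eta a\langle u_k,\Omega_k\varphi\rangle_{\mathcal H_0}.
\end{aligned}
$$

By (3.9), this is (3.1) for $i=k$, with

$$
w_{kl}=\frac\eta a\langle u_k,RPu_l\rangle_{\mathcal H_0}\quad(l\in I_1),\qquad w_{kj}=\frac\eta a\langle u_k,RPP^*u_j\rangle_{\mathcal H_0}\quad(j\in I_0).
$$

Exchanging the two mixtures defines the rows indexed by $I_1$ and proves (3.1) for them. All entries are nonnegative. The matrix is symmetric, because $RPP^*$ and its counterpart on $\mathcal H_1$ are self-adjoint and $(RP)^*=(I-P^*P)^{-1}P^*$. By (3.8),

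$$
\sum_{l\in I_1}w_{kl}=\frac1a\langle u_k,1\rangle_{\mathcal H_0}=-\frac1a\int\partial_sf_k\,d\lambda_{a+1}=\int f_k\,d\lambda_a=\pi_k .
$$

In the same way, $\sum_{k\in I_0}w_{kl}=\pi_l$. Thus $w$ is a stress.

**Step 5. Removing the added dimensions.** Take $\eta=a\to0$. The measure $as^{a-1}ds$ gives mass $S^a\to1$ to every interval $[0,S]$. Hence $f_i\lambda_a/\pi_i$ converges weakly to $\mathrm{Law}(m_i+Z_i)\otimes\delta_0$, with supports in a fixed compact set. In particular, $\mathbb E(s+s')\to0$.

For $a\le1$ we have $\Gamma(a)/\Gamma(j+a)\le2^j/(a\,j!)$, so

$$
1\le\Gamma(a)\sum_{j\ge0}\frac{(ss'/\eta^2)^j}{j!\,\Gamma(j+a)}\le\frac1a\,e^{2(s+s')/\eta}.
$$

Up to an additive constant, the cost $-\eta\log h_a$ therefore differs from $|x-y|^2/2$ by at most $s+s'+a\log(1/a)$.

Take a coupling of $f\lambda_a$ and $g\lambda_a$ that minimizes $\mathbb E|X-Y|^2$, and form its block approximation with cells of diameter $\delta$. The number of cells does not depend on $a$. Using this competitor in (2.1), we find that the coupling of Step 2 satisfies

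$$
\limsup_{a\to0}\mathbb E|X-Y|^2\le\big(\sqrt{F(m)}+2\delta\big)^2 .
$$

Since $\delta$ is arbitrary, Lemma 3.2 completes the proof. ∎

**Corollary 3.4.** Let all $Z_i$ be unimodal, and let $m(t)$ be a locally Lipschitz path of configurations. For almost every $t$,

$$
\frac d{dt}F(m(t))=\sum_{i<j}e_{ij}w_{ij}\,\frac d{dt}D_{ij}(t),\tag{3.10}
$$

where $w$ is any stress that resolves an optimal labeled coupling at $m(t)$.

*Proof.* Translating the components of an optimal labeled coupling gives

$$
F(m+v)\le\mathbb E|X+v_{\mathbf k}-Y-v_{\mathbf l}|^2=F(m)+2\sum_i\langle b_i,v_i\rangle+O(|v|^2).
$$

At almost every $t$, both $m(t)$ and $F(m(t))$ are differentiable. Applying the inequality on both sides of such a $t$ shows that the derivative equals $2\sum_i\langle b_i,\dot m_i\rangle$. By (3.1) and the symmetry of $w$, this is (3.10). ∎

### 3.3. The comparison between two configurations

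For a second configuration $m'$, write $D'_{ij}=|m'_i-m'_j|^2$.

**Definition 3.5.** The configurations $m,m'$ are *linked* if the points $(m_i,m_i')\in\mathbb R^{2d}$ lie in an affine subspace of dimension $d$.

This always holds when $K\le d+1$. It also holds for every $K$ when $m'$ is an affine image of $m$. The next lemma is a form of the leapfrog construction used in [3].

**Lemma 3.6.** If $m,m'$ are linked, there is a continuous path $m(t)$, $0\le t\le1$, of configurations in $\mathbb R^d$ that is smooth on $(0,1)$ and satisfies $D(t)=(1-t)D+tD'$. Its endpoints are congruent to $m$ and $m'$.

*Proof.* After translations, we can write $m_i=Az_i$ and $m_i'=A'z_i$ with $z_i\in\mathbb R^d$ and $d\times d$ matrices $A,A'$. Set

$$
m_i(t)=\big((1-t)A^\top A+tA'^\top A'\big)^{1/2}z_i .
$$

The kernel of this matrix does not depend on $t\in(0,1)$, so the square root is smooth there. The distances are as stated, and configurations with equal distances are congruent. ∎

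**Theorem 3.7 (Comparison principle).** Let all $Z_i$ be unimodal.

(a) Along a Lipschitz motion of the centers in which the cross distances are nondecreasing and the inner distances are nonincreasing, $W_2(\mu_0,\mu_1)$ is nondecreasing.

(b) If $m,m'$ are linked and $D'_{ij}\le D_{ij}$ for all inner pairs, then

$$
F(m')\ge F(m)+\min_{w\in\Pi(\pi)}\sum_{k\in I_0,\,l\in I_1}w_{kl}\,(D'_{kl}-D_{kl}).
$$

In particular, $F(m')\ge F(m)$ if also $D'_{kl}\ge D_{kl}$ for all cross pairs.

*Proof.* In (a), every term of (3.10) is nonnegative. For (b), integrate (3.10) along the path of Lemma 3.6. The inner terms are nonnegative, and the cross block of $w$ belongs to $\Pi(\pi)$. ∎

### 3.4. The stress of Gaussian mixtures

In the Gaussian case we can also bound the stress. We use the seminorm

$$
\|z\|_m=\max_{m_i\ne m_j}\frac{\langle z,m_i-m_j\rangle}{|m_i-m_j|},
$$

taken to be zero if all centers coincide. It satisfies $\|z\|_m\le|z|$ and $\|m_i-m_j\|_m=|m_i-m_j|$. For a labeled coupling, write $Z=X-m_{\mathbf k}$ and $Z'=Y-m_{\mathbf l}$.

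**Lemma 3.8.** Every radial vector $\xi$ satisfies $\mathbb E\|\xi\|_m^2\le Cd^{-1}\mathbb E|\xi|^2\log K$. Every labeled coupling of two radial mixtures satisfies

$$
\mathbb E|m_{\mathbf k}-m_{\mathbf l}|^2\le C\big(\mathbb E|X-Y|^2+\sigma^2\log K\big).\tag{3.11}
$$

*Proof.* The ratio $\mathbb E\|\xi\|_m^2/\mathbb E|\xi|^2$ is the same for all nonzero radial vectors. For a standard Gaussian vector, $\|\xi\|_m$ is the maximum of at most $K^2$ standard normal variables, so $\mathbb E\|\xi\|_m^2\le C\log K$. This proves the first claim. For the second, $Z$ and $Z'$ are radial and

$$
|m_{\mathbf k}-m_{\mathbf l}|=\|m_{\mathbf k}-m_{\mathbf l}\|_m\le|X-Y|+\|Z\|_m+\|Z'\|_m .\qquad∎
$$

**Theorem 3.9.** In the Gaussian case, there is an optimal labeled coupling resolved by a stress $w$ such that

$$
\sum_{i,i'\in I_j}w_{ii'}\le1\quad(j=0,1),\qquad \sum_{k\in I_0,\,l\in I_1}w_{kl}D_{kl}\le C\big(F(m)+\sigma^2\log K\big).\tag{3.12}
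$$

*Proof.* By scaling, assume $\sigma=1$. Let $(X,Y)$ solve (2.1) for $\mu_0,\mu_1$ and $c=|x-y|^2/2$. Draw $\mathbf k$ and $\mathbf l$ independently from their posterior laws given $X$ and $Y$, respectively.

**Step 1. Two identities.** The Lebesgue density of $(X,Y)$ has the form $p(x,y)=e^{\varphi(x)+\psi(y)+\langle x,y\rangle/\eta}$. By the marginal equations, the Laplace transforms of $e^\varphi$ and $e^\psi$ are finite almost everywhere, and hence everywhere by convexity. So $\varphi$ and $\psi$ can be taken smooth. Define

$$
\begin{aligned}
T_0(x)&=\mathbb E[Y\mid X=x],&\qquad M_0(x)&=\mathbb E[m_{\mathbf k}\mid X=x],\\
T_1(y)&=\mathbb E[X\mid Y=y],& M_1(y)&=\mathbb E[m_{\mathbf l}\mid Y=y].
\end{aligned}
$$

The logarithmic gradient of the density of $\mu_1$ is $-S$, where $S(y)=y-M_1(y)=\mathbb E[Z'\mid Y=y]$. Differentiating the second marginal equation gives

$$
\zeta:=-\eta\nabla_y\log p(X,Y)=T_1(Y)-X+\eta S(Y).
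$$

Both $\zeta$ and $Y$ are square integrable. We may therefore integrate by parts in $y$ for almost every $x$, which yields

$$
\mathbb E[\zeta\mid X]=0,\qquad\mathbb E\langle\zeta,Y\rangle=\eta d.\tag{3.13}
$$

**Step 2. The stress.** In this proof, let $Pv(x)=\mathbb E[v(Y)\mid X=x]$. This is a contraction from $L^2(\mu_1)$ to $L^2(\mu_0)$. Choose $q\in(0,1)$ with $1-q^2=\eta q$, and put $v_j=T_j-q\,\mathrm{id}$.

The first identity of (3.13) reads $PT_1=\mathrm{id}-\eta T_0+\eta PM_1$. Together with its counterpart for the other mixture, it gives

$$
v_0+qPv_1=(1-q^2)PM_1,\qquad v_1+qP^*v_0=(1-q^2)P^*M_0 .
$$

Hence

$$
v_0=(1-q^2)\sum_{n\ge0}q^{2n}(PP^*)^n\big(PM_1-qPP^*M_0\big).\tag{3.14}
$$

Let $X_0,Y_0,X_1,Y_1,\dots$ be the Markov chain in which every $(X_n,Y_n)$ and every $(X_{n+1},Y_n)$ has density $p$. Give its states conditionally independent posterior labels $\mathbf k_n,\mathbf l_n$. Let $N$ be independent of all these variables, with $\mathbb P(N=n)=(1-q^2)q^{2n}$. Then (3.14) says that

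$$
v_0(X_0)=\mathbb E\big[m_{\mathbf l_N}-q\,m_{\mathbf k_{N+1}}\mid X_0\big].
$$

Since $b_k=(1-q)\pi_km_k-\mathbb E[v_0(X_0)1_{\mathbf k_0=k}]$, we obtain (3.1) for $k\in I_0$ with

$$
w_{kl}=\mathbb P(\mathbf k_0=k,\ \mathbf l_N=l),\qquad w_{kj}=q\,\mathbb P(\mathbf k_0=k,\ \mathbf k_{N+1}=j).
$$

The rows indexed by $I_1$ are obtained in the same way. Reversing the chain shows that $w$ is symmetric. Thus $w$ is a stress, and it satisfies the first bound of (3.12).

**Step 3. The increments of the chain are nearly Gaussian.** Put

$$
\xi=Y-T_0(X),\qquad\xi'=X-T_1(Y),\qquad J=\mathbb E|m_{\mathbf k}-m_{\mathbf l}|^2 .
$$

Since $\xi'=\eta S(Y)-\zeta$, (3.13) gives

$$
\mathbb E|\xi'|^2=\mathbb E\langle\xi',X\rangle=\eta\,\mathbb E\langle Z',X\rangle=\eta d+\eta\,\mathbb E\langle Z',X-Y\rangle .
$$

Likewise, $\mathbb E|\xi|^2=\eta d-\eta\,\mathbb E\langle Z,X-Y\rangle$. We also have $\mathbb E\langle\zeta,\xi\rangle=\eta d$ by (3.13). As $\xi'$ is orthogonal to functions of $Y$, we have $\mathbb E|\zeta|^2\le\mathbb E|\xi'|^2+\eta^2d$. Finally, $Z'-Z=(m_{\mathbf k}-m_{\mathbf l})-(X-Y)$. Therefore

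$$
\mathbb E|\zeta-\xi|^2\le\eta\,\mathbb E\langle Z'-Z,X-Y\rangle+\eta^2d\le\frac{\eta J}4+\eta^2d=:\kappa.\tag{3.15}
$$

Apply (2.2) to the conditional law of $\xi$ given $X$. The last integrand in (2.2) is then $|\xi-\zeta|^2$. So there is a function $G$ of $(X,Y)$ that has law $N(0,\eta I_d)$, is independent of $X$, and satisfies $\mathbb E|\xi-G|^2\le\kappa$. By symmetry, there is a function $G'$ with the same law, independent of $Y$, such that $\mathbb E|\xi'-G'|^2\le\kappa$.

**Step 4. The distance traveled by the chain.** Evaluate $\xi,\zeta,G$ at $(X_i,Y_i)$, and evaluate $\xi',G'$ at $(X_{i+1},Y_i)$. Then

$$
X_{i+1}-X_i=(G_i+G'_i)+(\xi_i-G_i)+(\xi'_i-G'_i)+(\zeta_i-\xi_i)-\eta S(Y_i).
$$

By the Markov property, $G_0,G'_0,G_1,\dots$ are independent. Each of the three middle terms is a martingale difference sequence with second moments at most $\kappa$. By Jensen's inequality and Lemma 3.8, $\mathbb E\|S(Y_i)\|_m^2\le C\log K$. Summing over $i<n$ gives

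$$
\mathbb E\|X_n-X_0\|_m^2\le C\big((n\eta+n^2\eta^2)\log K+n\kappa\big).
$$

Now $\mathbb EN\le1/\eta$ and $\mathbb EN^2\le2/\eta^2$, so $\mathbb E\|X_N-X_0\|_m^2\le C(\log K+J+\eta d)$. Moreover,

$$
|m_{\mathbf k_0}-m_{\mathbf l_N}|\le\|X_0-m_{\mathbf k_0}\|_m+\|X_N-X_0\|_m+|X_N-Y_N|+\|Y_N-m_{\mathbf l_N}\|_m .
$$

Using both parts of Lemma 3.8, we conclude that

$$
\sum_{k,l}w_{kl}D_{kl}\le C\big(\mathbb E|X-Y|^2+\log K+\eta d\big).
$$

Let $\eta\to0$. The stresses are bounded, so Lemma 3.2 gives the theorem. ∎

In the Gaussian case, $F$ does not change when $\mathbb R^d$ is embedded in $\mathbb R^{2d}$ and the components are replaced by $N(m_i,\sigma^2I_{2d})$. Indeed, both mixtures are multiplied by the same Gaussian factor. After this embedding, any two configurations are linked. Integrating (3.10) with the stress of Theorem 3.9 gives the following result.

**Corollary 3.10.** In the Gaussian case, any two configurations satisfy

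$$
F(m')\ge F(m)+\min_{w\in\Pi(\pi)}\sum_{k,l}w_{kl}(D'_{kl}-D_{kl})-\frac12\sum_{j=0,1}\ \max_{i,i'\in I_j}(D'_{ii'}-D_{ii'}).
$$

In particular, $W_2$ is nondecreasing in the cross distances and nonincreasing in the inner distances, and

$$
|F(m')-F(m)|\le2\max_{i,j}|D'_{ij}-D_{ij}|
$$

for all $K$, $d$ and $\sigma$.

### 3.5. Some remarks on the method

Formula (3.10) is modeled on Csikós's formula for the volume of a union of moving balls and its version with two signs [10]. A shift by two dimensions, which is our passage from $H_a$ to $H_{a+1}$, also appears in the work of Bezdek and Connelly [3]. For Gaussian mixtures, a comparison of entropies under contraction of the centers is proved in [1], and uniform bounds on the optimal displacement follow from [22]. The last bound of Corollary 3.10 parallels the quantitative Sudakov–Fernique inequality of [6].

Linearizing the system (3.4) is a standard technique [5]. The additional point here is that the linearization along rotations has a positive inverse, and that (3.8) keeps this true as the number of added dimensions tends to zero.

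## 4. Some examples

### 4.1. Dirac masses against one Gaussian

Let $\mu_0=\sum_k\pi_k\delta_{m_k}$ and let $\mu_1$ be the law of a standard Gaussian vector $G$. Then

$$
F(m)=\sum_k\pi_k|m_k|^2+d-2\mathcal M(\pi,m),
$$

where $\mathcal M(\pi,m)$ is the maximum of $\mathbb E\langle m_{\mathbf k},G\rangle$ over all couplings of $\mathbf k\sim\pi$ and $G$.

Suppose $|m'_k-m'_j|\le|m_k-m_j|$ for all $k,j\in I_0$. Adding zero coordinates does not change $\mathcal M$, so we may assume that the configurations are linked. The set $\Pi(\pi)$ has one element, and Theorem 3.7(b) becomes $\mathcal M(\pi,m')\le\mathcal M(\pi,m)$. Taking the supremum over $\pi$ gives

$$
\mathbb E\max_k\langle m'_k,G\rangle\le\mathbb E\max_k\langle m_k,G\rangle .
$$

This is the Sudakov–Fernique inequality.

### 4.2. Gaussians at the vertices of a simplex

The next example shows that $\sigma^2\log K$ is a natural scale both for the relaxation and for dimension reduction.

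**Proposition 4.1.** Let $d\ge2$, $K=d+1$ and $r^2=\frac12\log d$. Let $\mu_0=N(0,I_d)$, and let $\mu_1$ be the uniform mixture of the laws $N(m_l,I_d)$, where $m_1,\dots,m_d$ are orthogonal vectors of length $r$. Then

$$
F(m)\le\frac2{\sqrt d},\qquad RW_2(\mu_0,\mu_1)^2=\frac12\log d .
$$

If $m'$ lies in an affine subspace of dimension $n$ and $D'\ge D/2$, then

$$
F(m')\ge\frac{(\log d)^2}{16\,(4n+\log d)} .
$$

*Proof.* A Gaussian integration gives

$$
\chi^2(\mu_1\,|\,\mu_0)=\frac1{d^2}\sum_{l,l'}e^{\langle m_l,m_{l'}\rangle}-1=\frac{e^{r^2}-1}d\le\frac1{\sqrt d}.
$$

Since $\mathrm{KL}\le\chi^2$, the first bound follows from (2.2). The value of $RW_2$ follows from its definition.

For $m'$, put the center of the first mixture at the origin and project both mixtures onto the subspace. Their second moments become $n$ and at least $n+r^2/2$. Hence $\sqrt{F(m')}\ge\sqrt{n+r^2/2}-\sqrt n$, which implies the last bound. ∎

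## 5. Using the stress for dimension reduction

### 5.1. Stability under a distortion of the centers

We say that $m'$ is a *$\delta$-distortion* of $m$ if $|D'_{ij}-D_{ij}|\le\delta D_{ij}$ for all $i,j$.

**Proposition 5.1.** Let $m'$ be a $\delta$-distortion of $m$ with $\delta\le1/2$.

(a) If all $Z_i$ are unimodal and $m,m'$ are linked, then

$$
|F(m')-F(m)|\le C\delta\,(F(m)+V),\qquad V=\max_{w\in\Pi(\pi)}\sum_{k,l}w_{kl}D_{kl}.
$$

(b) In the Gaussian case, $|F(m')-F(m)|\le C\delta\,(F(m)+\sigma^2\log K)$.

*Proof.* In case (b), first embed in $\mathbb R^{2d}$. Follow the path of Lemma 3.6, along which $|\dot D_{ij}|\le2\delta D_{ij}(t)$. At time $t$, take the coupling and stress of Theorem 3.3 in case (a), and those of Theorem 3.9 in case (b).

Let $S_+$ and $S_-$ be the sums of $w_{ij}D_{ij}(t)$ over cross pairs and inner pairs. By (3.1),

$$
S_+-S_-=\sum_i\langle b_i,m_i(t)\rangle=\mathbb E\langle X-Y,\ m_{\mathbf k}(t)-m_{\mathbf l}(t)\rangle .
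$$

Put $J=\mathbb E|m_{\mathbf k}(t)-m_{\mathbf l}(t)|^2$. Then $S_-\le S_++\frac12(F(m(t))+J)$. Since all $w_{ij}$ are nonnegative, (3.10) gives

$$
\Big|\frac d{dt}F(m(t))\Big|\le2\delta\,(S_++S_-)\le\delta\,\big(4S_++J+F(m(t))\big).
$$

In case (a), $S_+$ and $J$ are at most $3V/2$. In case (b), they are at most $C(F(m(t))+\sigma^2\log K)$, by (3.12) and (3.11). Gronwall's inequality finishes the proof. ∎

The quantity $V$ can be as large as the squared diameter of the centers. To remove it, we condition on a noisy observation of the center, as in the measure decompositions of [16, 15].

**Theorem 5.2.** Let the $Z_i$ be arbitrary radial vectors. If $m,m'$ are linked and $m'$ is a $\delta$-distortion of $m$ with $0<\delta\le1/4$, then

$$
|F(m')-F(m)|\le C\big(\delta^{1/3}+d^{-1/2}\big)\big(F(m)+\sigma^2\log K\big).
$$

*Proof.* We use $\sigma$ only as an upper bound, so we may assume $\sigma>0$. Put $B^2=F(m)+\sigma^2\log K$. It suffices to prove, for $0<\delta\le1/2$, that

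$$
F(m')\le F(m)+C\big(\delta^{1/3}+d^{-1/2}\big)B^2.\tag{5.1}
$$

Indeed, (5.1) gives $F(m')\le CB^2$. For $\delta\le1/4$, the configuration $m$ is a $2\delta$-distortion of $m'$, so the reverse inequality follows by exchanging them.

**Step 1. Reduction to balls.** If $U$ is uniform on the unit ball, then $-d\log|U|$ is a standard exponential variable. Hence $\mathbb E(1-|U|)^2\le2/d^2$. Replacing each $Z_i$ by $|Z_i|U$, with $U$ independent of $Z_i$, changes $\sqrt F$ by at most $3\sigma/\sqrt d$ at every configuration. This error is absorbed in (5.1), so we make the replacement.

An optimal labeled coupling at $m$ can now be written as

$$
X=m_{\mathbf k}+\sqrt d\,\tau U,\qquad Y=m_{\mathbf l}+\sqrt d\,\tau'U' .
$$

Here $U$ and $U'$ are uniform on the unit ball, $U$ is independent of $(\mathbf k,\tau)$, and $U'$ is independent of $(\mathbf l,\tau')$. The scales $\tau,\tau'\ge0$ satisfy $\mathbb E\tau^2,\mathbb E\tau'^2\le\sigma^2$.

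Put $\Delta=|m_{\mathbf k}-m_{\mathbf l}|$. The triangle inequality gives

$$
\sqrt d\,|\tau-\tau'|\le|X-Y|+\Delta+\sqrt d\,\tau(1-|U|)+\sqrt d\,\tau'(1-|U'|).
$$

Together with (3.11), this yields

$$
\mathbb E\Delta^2\le CB^2,\qquad\mathbb E(\tau-\tau')^2\le CB^2/d.\tag{5.2}
$$

**Step 2. Localization.** Fix $0<\theta\le1$. Take $G_0\sim N(0,1)$ and $G\sim N(0,I_d)$, independent of each other and of all the variables above. Define

$$
\Lambda=\theta^{-1}(\sigma+\tau+\tau')\,e^{G_0},\qquad\omega=m_{\mathbf k}+\Lambda G,\qquad\Theta=(\Lambda,\omega).
$$

Let $\mu_0^\Theta$ be the conditional law, given $\Theta$, of $m_{\mathbf k}+\sqrt d\,\tau\tilde U$, where $\tilde U$ is a new independent uniform point of the ball. Define $\mu_1^\Theta$ in the same way from $(\mathbf l,\tau')$.

These are mixtures of unimodal radial components with centers among the $m_i$. Their weights and generators depend on $\Theta$. Let $F_\Theta$ and $V_\Theta$ be the corresponding quantities in Proposition 5.1(a). Averaging over $\Theta$ recovers the original mixtures, and this remains true after the centers are moved to $m'$. By the convexity of $W_2^2$ and Proposition 5.1(a),

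$$
F(m')\le\mathbb EF_\Theta(m')\le(1+C\delta)\,\mathbb EF_\Theta(m)+C\delta\,\mathbb EV_\Theta.\tag{5.3}
$$

For all $k,l$ we have $D_{kl}\le2\|m_k-\omega\|_m^2+2\|m_l-\omega\|_m^2$. The integral of the right side against a coupling depends only on its marginals. Therefore, by Lemma 3.8 and (5.2),

$$
\mathbb EV_\Theta\le2\,\mathbb E\|m_{\mathbf k}-\omega\|_m^2+2\,\mathbb E\|m_{\mathbf l}-\omega\|_m^2\le C\big(\mathbb E\Lambda^2\log K+\mathbb E\Delta^2\big)\le\frac{CB^2}{\theta^2}.\tag{5.4}
$$

**Step 3. The cost of localization.** We compare $\mu_1^\Theta$ with $\mathrm{Law}(Y\mid\Theta)$. Keep $(\mathbf l,\tau')$ fixed and apply (2.3) to the conditional law of $U'$. This gives

$$
\mathbb E\,W_2\big(\mathrm{Law}(Y\mid\Theta),\mu_1^\Theta\big)^2\le2\,\mathbb E\big[\tau'^2\,\mathcal I(\mathbf l,\tau')\big],
$$

where $\mathcal I(l,t)$ is the mutual information of $U'$ and $\Theta$ given $(\mathbf l,\tau')=(l,t)$.

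Let $Q$ be the conditional law of $\Theta$ given $(\mathbf k,\tau,U,\mathbf l,\tau',U')$. Let $Q'$ be the law obtained from $Q$ by replacing $m_{\mathbf k}$ with $m_{\mathbf l}$ and $\tau$ with $\tau'$. Since $Q'$ depends only on $(\mathbf l,\tau')$, the variational formula for mutual information and the convexity of relative entropy give

$$
\mathcal I(\mathbf l,\tau')\le\mathbb E\big[\mathrm{KL}(Q\,|\,Q')\mid\mathbf l,\tau'\big].
$$

By the chain rule, applied first to $\log\Lambda$ and then to $\omega$,

$$
\mathrm{KL}(Q\,|\,Q')=\frac12\log^2\frac{\sigma+\tau+\tau'}{\sigma+2\tau'}+\frac{\theta^2\Delta^2\,\mathbb Ee^{-2G_0}}{2(\sigma+\tau+\tau')^2}.
$$

Since $|\log(x/y)|\le|x-y|/\min(x,y)$, we have

$$
\tau'^2\,\mathrm{KL}(Q\,|\,Q')\le C\big((\tau-\tau')^2+\theta^2\Delta^2\big).
$$

By (5.2),

$$
\mathbb E\,W_2\big(\mathrm{Law}(Y\mid\Theta),\mu_1^\Theta\big)^2\le C(\theta^2+d^{-1})B^2 .
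$$

The same bound holds for $X$ and $\mu_0^\Theta$. In that case $Q'$ is obtained by replacing $\tau'$ with $\tau$, and the term containing $\Delta$ is absent.

Given $\Theta$, the pair $(X,Y)$ couples $\mathrm{Law}(X\mid\Theta)$ and $\mathrm{Law}(Y\mid\Theta)$. The triangle and Minkowski inequalities now give

$$
\big(\mathbb EF_\Theta(m)\big)^{1/2}\le\sqrt{F(m)}+C\big(\theta+d^{-1/2}\big)B.\tag{5.5}
$$

Substituting (5.4) and (5.5) in (5.3), we obtain

$$
F(m')\le F(m)+C\big(\theta+d^{-1/2}+\delta\theta^{-2}\big)B^2 .
$$

The choice $\theta=\delta^{1/3}$ proves (5.1). ∎

### 5.2. A Johnson–Lindenstrauss theorem for radial mixtures

For a linear map $A$ of $\mathbb R^d$ and a radial mixture $\mu$, let $\mu^A$ be the mixture obtained by moving each center $m_i$ to $Am_i$. The weights and generators are unchanged.

**Theorem 5.3.** Let $\mathcal C\subset\mathbb R^d$ be a set of $K\ge2$ points, let $0<\varepsilon<1$, and let $n\le d$. Put $A=\sqrt{d/n}\,P_E$, where $E$ is a uniformly random $n$-dimensional subspace. With probability at least $1-1/K$, the following statements hold.

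(a) If $n\ge C\varepsilon^{-6}\log K$, then all pairs of radial mixtures $\mu_0,\mu_1$ with centers in $\mathcal C$ satisfy

$$
\big|W_2(\mu_0^A,\mu_1^A)^2-W_2(\mu_0,\mu_1)^2\big|\le\varepsilon\big(W_2(\mu_0,\mu_1)^2+\sigma^2\log K\big).\tag{5.6}
$$

(b) If $n\ge C\varepsilon^{-2}\log K$, then (5.6) holds for all such pairs in the Gaussian case.

Moreover, the projected problem has dimension $n+1$. With $\Phi(x)=(P_Ex,\,|x-P_Ex|)$,

$$
W_2(\mu_0^A,\mu_1^A)=W_2(\Phi_\#\mu_0^A,\Phi_\#\mu_1^A).\tag{5.7}
$$

*Proof.* Components of one mixture with the same center can be merged, so each pair has at most $2K$ components in total. The configurations $m$ and $Am$ are linked.

Let $c>0$ be a small absolute constant. Take $\delta=c\varepsilon^3$ if the hypothesis of (a) holds, and $\delta=c\varepsilon$ if only that of (b) holds. By the Johnson–Lindenstrauss lemma, with probability at least $1-1/K$ the map $A$ is a $\delta$-distortion on $\mathcal C$. This event does not depend on the weights or generators. On it, (b) follows from Proposition 5.1(b). Statement (a) follows from Theorem 5.2, since $d^{-1/2}\le n^{-1/2}$.

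It remains to prove (5.7), which is trivial if $n=d$. The map $\Phi$ is $1$-Lipschitz, so the right side is at most the left side. Conversely, let $((x,r),(y,r'))$ be an optimal coupling of the two images. Take an independent uniform unit vector $u\in E^\perp$. Both $\mu_0^A$ and $\mu_1^A$ are invariant under the orthogonal group of $E^\perp$, so $(x+ru,\ y+r'u)$ couples them with the same cost. ∎

The theorem is optimal in two respects.

First, taking single components and letting $\sigma\to0$ in (5.6) recovers the Johnson–Lindenstrauss lemma. By [23], the dimension in (b) is optimal up to a constant when $\varepsilon>\min(K,d)^{-0.4999}$. The dependence on $K$ in (a) is optimal for the same reason.

Second, in Proposition 4.1 the original distance tends to zero, while every $\frac12$-distortion into $O(\log K)$ dimensions has $W_2^2=\Omega(\log K)$. Thus, in logarithmic dimension, the term $\sigma^2\log K$ in (5.6) cannot be replaced by $o(\sigma^2\log K)$, even if nonlinear embeddings are allowed.

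## 6. Conclusions and remarks

We have shown that, for unimodal radial mixtures, the variation of $W_2^2$ splits into two parts. One is a coupling of the components, as in $RW_2$. The other has the opposite sign and acts inside each mixture. This structure gives a comparison principle for the true Wasserstein distance. It also shows that, up to the error in (5.6), the distance between arbitrary radial mixtures with $K$ centers is the value of a transport problem in $O_\varepsilon(\log K)$ dimensions.

Several questions remain open. We do not know whether Theorem 3.7(b) holds for configurations that are not linked, outside the Gaussian case. This is a transport analogue of the Kneser–Poulsen problem. We do not claim that the exponent $6$ in Theorem 5.3(a) is optimal. For the finer error $\varepsilon(W_2^2+\sigma^2)$ in the Gaussian case, our results place the required dimension between orders $\log^2K$ and $\log^3K$ for fixed $\varepsilon$. Finally, Theorem 5.3 concerns the value of the problem. It would be useful to recover a nearly optimal map from the projected problem, and to treat barycenters of three or more mixtures.
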